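# Parallel Proximal Splitting in Banach Spaces: the Rate 1/N and the UMD Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a Hilbert space, splitting methods of Douglas-Rachford type minimize a sum of Lipschitz convex functions with an error of order $1/N$ after $N$ parallel rounds. We ask which other norms allow this rate. We extend the Peaceman-Rachford algorithm to Banach spaces with unconditional martingale differences (UMD). For an average of 1-Lipschitz convex functions minimized over the unit ball, the resulting parallel method has error at most $\beta/(2N)$, where $\beta$ is a UMD constant of the space.

We prove a converse for any even number of processors with unrestricted local computation and messages of length subexponential in the dimension. On $\ell_p^d(\mathcal X)$, with $1<p<\infty$ and $\mathcal X$ finite dimensional, the UMD constant $\beta_p(\mathcal X)$ cannot be improved when $d$, and then $N$, tend to infinity. Consequently, a Banach space $\mathcal X$ is UMD if and only if the rate $O(1/N)$ is attainable, with messages of polynomial length, uniformly over the finite dimensional subspaces of $\ell_p(\mathcal X)$. For $\ell_p$, the optimal asymptotic constant is Burkholder's constant $\max\{p-1,1/(p-1)\}$.

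**Keywords:** Monotone operators, proximal splitting, parallel algorithms, UMD spaces, communication complexity.

**Mathematical Subject Classifications:** 46B09, 47H05, 65K10, 68W10, 90C25.

## 1 Introduction

Parallel splitting methods assign each term of a convex objective to its own processor, and they coordinate the processors through a few exchanges of vectors. A standard formulation is

$$\underset{y\in C}{\text{minimize}}\quad\sum_{i=1}^m f_i(L_iy)\tag{1.1}$$

where $C$ is a convex set, $L_i$ is a linear operator with values in a space $\mathcal X_i$, and $f_i$ is convex. For Hilbert spaces and a linear subspace $C$, Pesquet and Pustelnik [22] showed that the parallel algorithms of [9] and [25] are instances of one inertial form of the Douglas-Rachford method [17]. For Lipschitz functions, methods of this type achieve an error of order $1/N$ after $N$ rounds. Arjevani and Shamir [1] proved that this order is optimal in Euclidean spaces, under a structural assumption on the algorithm. Sharp Hilbertian bounds for particular schemes are still being obtained [3, 18].

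Many problems are not naturally Hilbertian. The restoration problem in [22], for example, combines an $\ell_3$ fidelity term, an $\ell_1$ penalty and a box constraint. If the Lipschitz constants and the radius of $C$ are measured in $\ell_p^d$, the Hilbertian bound deteriorates by the factor $d^{|1/2-1/p|}$. Convergent splitting methods exist in reflexive Banach spaces [8], but they come without such a rate. Bregman primal-dual methods [7, 21] reach the order $1/N$ when both the primal and the dual ball carry a bounded strongly convex function. For a space paired with its own dual, this requirement forces the space to be isomorphic to a Hilbert space, by Kwapień's theorem [16]. One could therefore suspect that the rate $1/N$ is a Hilbertian phenomenon.

We show that it is governed instead by the UMD property, which is shared by all $L^p$ spaces and Schatten classes with $1<p<\infty$. Let $\beta_p(\mathcal X)$ denote the UMD constant of $\mathcal X$.

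First, if each $\mathcal X_i$ is UMD, $f_i$ is $M_i$-Lipschitz, and the image of $C$ under $(L_1,\dots,L_m)$ is closed, then a parallel proximal method solves (1.1) with error at most

$$\frac1{2N}\sum_{i=1}^m\beta_p(\mathcal X_i)M_iR_i\tag{1.2}$$

relative to every $y\in C$ with $\|L_iy\|\le R_i$. For smooth functions and a bounded feasible set, a restarted version has error $O(1/N^2)$. In $\ell_p$ with $p>2$, this is out of reach of gradient methods [12].

Second, the constant in (1.2) is asymptotically optimal among all algorithms. This is proved for an even number of functions with equal Lipschitz constants on the unit ball of $\ell_p^d(\mathcal X)$, in the limit $d\to\infty$ followed by $N\to\infty$. The processors may compute anything and use randomness, provided that their messages have $e^{o(d)}$ bits. A characterization of UMD spaces follows. To our knowledge, no link between splitting methods and the UMD property had been established before.

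Throughout, we count rounds and not arithmetic operations. Each local step is a convex problem involving a single function $f_i$, and it has no closed form in general.

Section 2 fixes the notation. Section 3 presents the algorithm for two maximally monotone operators, and Section 4 applies it to Problem (1.1). Section 5 contains the lower bound and the characterization. Section 6 relates the method to earlier work. A lemma from communication complexity is proved in the appendix.

## 2 Notation

All Banach spaces are real and nonzero. The closed unit ball of $\mathcal X$ is $B_{\mathcal X}$. For $p\in[1,+\infty]$, $p'$ is the conjugate exponent and $p^*=\max\{p,p'\}$. The $\ell_p$ sums of $d$ copies and of countably many copies of $\mathcal X$ are $\ell_p^d(\mathcal X)$ and $\ell_p(\mathcal X)$. The class of proper lower semicontinuous convex functions on $\mathcal X$ is $\Gamma_0(\mathcal X)$, and $\iota_D$ is the indicator function of a set $D$.

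All martingales have finite length and are defined on finite probability spaces without null points. For $p\in\,]1,+\infty[$, $\beta_p(\mathcal X)$ is the smallest $\beta\in[1,+\infty]$ such that

$$\Big\|\sum_{k=1}^K\epsilon_k(y_k-y_{k-1})\Big\|_{L^p}\le\beta\,\|y_K\|_{L^p}\tag{2.1}$$

for every $\mathcal X$-valued martingale $(y_k)_{0\le k\le K}$ with $y_0=0$ and all signs $\epsilon_k\in\{-1,1\}$. Inequality (2.1) then holds for arbitrary $y_0$. Indeed, it suffices to apply it to $(0,\rho y_0,\dots,\rho y_K)$, where $\rho$ is an independent random sign, and to average over the two choices of the first coefficient.

The space $\mathcal X$ is *UMD* if $\beta_p(\mathcal X)<+\infty$. We refer to [13, Chapter 4] for the following facts.

- The property does not depend on $p$, and it implies reflexivity.
- $\beta_p(\ell_p^d(\mathcal X))=\beta_p(\ell_p(\mathcal X))=\beta_p(\mathcal X)=\beta_{p'}(\mathcal X^*)$.
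- $\beta_p(\mathbb R)=\beta_p(L^p)=p^*-1$ (Burkholder [4]).

We set $\mathcal Z=\mathcal X\times\mathcal X^*$ and, for $z=(x,u)$ and $z'=(x',u')$ in $\mathcal Z$,

$$q(z)=\langle x,u\rangle,\qquad[z,z']=\langle x,u'\rangle+\langle x',u\rangle.\tag{2.2}$$

When $\mathcal X$ is reflexive, $[\cdot,\cdot]$ identifies $\mathcal Z$ with its dual. Conjugates of functions on $\mathcal Z$ are taken with respect to this pairing. If $\phi$ and $\chi$ belong to $\Gamma_0(\mathcal Z)$ and one of them is finite and continuous, then [29, Theorem 2.8.7]

$$(\phi+\chi)^*(t)=\min_{v\in\mathcal Z}\ \phi^*(t-v)+\chi^*(v).\tag{2.3}$$

A *representative* of a maximally monotone operator $A\colon\mathcal X\to2^{\mathcal X^*}$ is a function $h\in\Gamma_0(\mathcal Z)$ such that

$$h\ge q,\qquad h^*\ge q,\qquad\{h=q\}=\operatorname{gra}A.\tag{2.4}$$

The Fitzpatrick function $z\mapsto\sup_{v\in\operatorname{gra}A}([z,v]-q(v))$ is a representative [10]. If $A=\partial f$ with $f\in\Gamma_0(\mathcal X)$, we always use the representative $(x,u)\mapsto f(x)+f^*(u)$, which equals its conjugate.

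## 3 An extension of the Peaceman-Rachford algorithm

Hilbertian splitting rests on the identity $4\langle x,u\rangle=\|x+u\|^2-\|x-u\|^2$. The only feature of it that we need is that the pairing is a difference of convex functions.

We call $\Psi\colon\mathcal Z\to[0,+\infty[$ a *kernel* on $\mathcal X$ if $\Psi(0)=0$, $\Psi$ is bounded on bounded sets, and both

$$\Psi_+=\Psi+q\qquad\text{and}\qquad\Psi_-=\Psi-q\tag{3.1}$$

are convex. These two functions are then continuous. The next lemma is a quantitative form of a result of Kalton, Konyagin and Veselý [15]. We include its proof, a standard Bellman function argument, because the constant matters here.

**Lemma 3.1** *Let $p\in\,]1,+\infty[$ and suppose that $\beta=\beta_p(\mathcal X)<+\infty$. Then there exists a kernel $\Psi$ on $\mathcal X$ such that*

$$(\forall(x,u)\in\mathcal Z)\qquad\Psi(x,u)\le\beta\Big(\frac{\|x\|^p}{p}+\frac{\|u\|^{p'}}{p'}\Big).\tag{3.2}$$

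*Proof.* Let $\Phi$ be the right-hand side of (3.2) and set

$$\Psi(z)=\inf\ \mathsf E\Big(\Phi(z_K)-\sum_{k=1}^K(-1)^kq(z_k-z_{k-1})\Big),$$

where the infimum is over all $\mathcal Z$-valued martingales $z_k=(y_k,u_k)$ with $z_0=z$. The constant martingale gives $\Psi\le\Phi$. By the orthogonality of martingale differences, (2.1), and the inequalities of Hölder and Young,

$$\mathsf E\sum_{k=1}^K(-1)^kq(z_k-z_{k-1})=\mathsf E\Big\langle\sum_{k=1}^K(-1)^k(y_k-y_{k-1}),u_K\Big\rangle\le\beta\|y_K\|_{L^p}\|u_K\|_{L^{p'}}\le\mathsf E\Phi(z_K).$$

Hence $\Psi\ge0$.

Now let $z=\theta z'+(1-\theta)z''$ with $\theta\in\,]0,1[$. Consider a martingale which jumps from $z$ to $z'$ or $z''$ at one of the times 1 and 2, and stays still at the other. From time 2 on, it follows a nearly optimal martingale for $z'$ or $z''$, the shorter one being prolonged by null steps. The mean of $q$ over the jump is $\Delta=\theta q(z')+(1-\theta)q(z'')-q(z)$. The two choices of the jump time yield

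$$\Psi(z)\le\theta\Psi(z')+(1-\theta)\Psi(z'')\pm\Delta,$$

which is the convexity of $\Psi_\pm$. □

**Remark 3.2**

(i) If $\Psi$ is a kernel and $R,M>0$, then so is $(x,u)\mapsto RM\,\Psi(x/R,u/M)$. Under (3.2), this kernel is at most $\beta RM$ when $\|x\|\le R$ and $\|u\|\le M$. A sum of kernels on $\mathcal X_1,\dots,\mathcal X_m$ is a kernel on their product.

(ii) An explicit kernel is available on $L^p$. Let $\beta=p^*-1$. Burkholder's function

$$U(\xi,\eta)=p(1-1/p^*)^{p-1}(|\eta|-\beta|\xi|)(|\xi|+|\eta|)^{p-1}$$

majorizes $|\eta|^p-\beta^p|\xi|^p$ on $\mathbb R^2$ and is concave along the lines of slope $\pm1$ [5]. Set

$$\psi(\xi,\upsilon)=\sup_{\eta\in\mathbb R}\Big(\eta\upsilon-\frac{\beta^{1-p}}{p}U(\xi,\eta)\Big).\tag{3.3}$$

The choice $\eta=0$ shows that $\psi\ge0$, and the majorization gives (3.2). Replacing $\eta$ by $\eta\mp\xi$ expresses $\psi(\xi,\upsilon)\pm\xi\upsilon$ as a supremum of convex functions. Therefore $\Psi(x,u)=\int\psi(x,u)$ is a kernel on $L^p$ satisfying (3.2).

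We now consider two maximally monotone operators $A,B\colon\mathcal X\to2^{\mathcal X^*}$ and the problem of finding a point in

$$\mathcal S=\{(x,u)\in\mathcal Z\mid u\in Ax,\ -u\in Bx\}.\tag{3.4}$$

**Proposition 3.3** *Let $\mathcal X$ be reflexive and let $\Psi$ be a kernel on $\mathcal X$. Let $h$ and $h_B$ be representatives of $A$ and $B$, and set $\widetilde h(x,u)=h_B(x,-u)$. Consider the routine*

$$\begin{array}{l}
\text{Initialization}\\
\left\lfloor\begin{array}{l}w_0\in\operatorname{Argmin}_{w\in\mathcal Z}\ \widetilde h(w)+\Psi_+^*(w)\\ t_0=w_0\end{array}\right.\\
\text{For }n=0,1,\dots\\
\left\lfloor\begin{array}{l}
v_n\in\operatorname{Argmin}_{v\in\mathcal Z}\ 2h(v)+\Psi_-^*(t_n-2v)\\
r_n=t_n-2v_n\\
w_{n+1}\in\operatorname{Argmin}_{w\in\mathcal Z}\ 2\widetilde h(w)+\Psi_+^*(r_n+2w)\\
t_{n+1}=r_n+2w_{n+1}
\end{array}\right.
\end{array}\tag{3.5}$$

*and, for $N\ge1$, the averages*

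$$\overline v_N=\frac1N\sum_{n=0}^{N-1}v_n,\qquad\overline w_N=\frac1{2N}\sum_{n=0}^{N-1}(w_n+w_{n+1}).$$

*Then the following hold.*

(i) *All the minima in* (3.5) *are finite and attained.*

(ii) *For every $N\ge1$ and $z\in\mathcal Z$,*

$$h(\overline v_N)+\widetilde h(\overline w_N)+[\overline w_N-\overline v_N,z]\le\frac{\Psi(z)}{2N}.\tag{3.6}$$

(iii) *If $\mathcal S\ne\varnothing$, then the iterates are bounded, $\|\overline w_N-\overline v_N\|=O(1/N)$, and every weak sequential cluster point of $(\overline w_N)_{N\ge1}$ belongs to $\mathcal S$.*

*Proof.* (i) Since $h^*\ge q$, we have $\Psi_-+2h^*\ge\Psi_+$. By (2.3),

$$\min_v\ 2h(v)+\Psi_-^*(t-2v)=(\Psi_-+2h^*)^*(t)\le\Psi_+^*(t).\tag{3.7}$$

For $z=(x,u)$, we also have $\widetilde h^*(-z)=h_B^*(x,-u)\ge-q(z)$. Thus, for $\lambda\in\{1,2\}$,

$$\min_w\ \lambda\widetilde h(w)+\Psi_+^*(r+\lambda w)=\big(\Psi_++\lambda\widetilde h^*(-\,\cdot)\big)^*(r)\le(\Psi_+-\lambda q)^*(r).\tag{3.8}$$

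The last term is $\Psi^*(0)=0$ when $\lambda=1$ and $r=0$. It is $\Psi_-^*(r)$ when $\lambda=2$. The claim follows by induction.

(ii) Set $\sigma_n=\widetilde h(w_0)+2\sum_{j=0}^{n-1}\big(h(v_j)+\widetilde h(w_{j+1})\big)$. Chaining (3.7) and (3.8) gives

$$\sigma_n+\Psi_+^*(t_n)\le0\qquad\text{and}\qquad\sigma_n+2h(v_n)+\Psi_-^*(r_n)\le0.\tag{3.9}$$

In particular, for every $z\in\mathcal Z$,

$$\begin{aligned}\sigma_N+[t_N,z]&\le\Psi(z)+q(z),\\ \sigma_N-2\widetilde h(w_N)+[t_N-2w_N,z]&\le\Psi(z)-q(z).\end{aligned}$$

Averaging these inequalities, we obtain $\sigma_N-\widetilde h(w_N)+[t_N-w_N,z]\le\Psi(z)$. Moreover,

$$t_N-w_N=2N(\overline w_N-\overline v_N),\tag{3.10}$$

and convexity gives $\sigma_N-\widetilde h(w_N)\ge2N\big(h(\overline v_N)+\widetilde h(\overline w_N)\big)$. This proves (3.6).

(iii) Let $\widehat z\in\mathcal S$. The convex function $h$ majorizes the smooth function $q$ and touches it at $\widehat z$. Hence $h(v)\ge[v,\widehat z]-q(\widehat z)$ for every $v$. Likewise, $\widetilde h(w)\ge-[w,\widehat z]+q(\widehat z)$ for every $w$. Inserting these bounds in (3.9) yields

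$$(\forall z\in\mathcal Z)\qquad[t_n,z-\widehat z]\le\Psi_+(z)-q(\widehat z),\qquad[r_n,z-\widehat z]\le\Psi_-(z)+q(\widehat z).$$

Letting $z$ range over a ball centered at $\widehat z$ shows that $(t_n)$ and $(r_n)$ are bounded. So are $(v_n)$ and $(w_n)$, and (3.10) gives the rate.

A weak sequential cluster point $w$ of $(\overline w_N)$ is thus a weak limit of $(\overline v_N)$ along the same subsequence. By (3.6) with $z=0$ and weak lower semicontinuity, $h(w)+\widetilde h(w)\le0$. Since $h\ge q$ and $\widetilde h\ge-q$, both inequalities are equalities at $w$, that is, $w\in\mathcal S$. □

**Corollary 3.4** *In Proposition 3.3, let $A=\partial f$ and $B=\partial g$ with $f,g\in\Gamma_0(\mathcal X)$, and let $c$ be the first component of $\overline w_N$. Then*

$$(\forall x\in\mathcal X)(\forall u\in\partial f(c))\qquad(f+g)(c)\le(f+g)(x)+\frac{\Psi(x,u)}{2N}.\tag{3.11}$$

*Proof.* Write $\overline v_N=(a,a^*)$ and $\overline w_N=(c,c^*)$. At $z=(x,u)$, the left-hand side of (3.6) is

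$$\big(f(a)+\langle c-a,u\rangle\big)+g(c)+\big(f^*(a^*)-\langle x,a^*\rangle\big)+\big(g^*(-c^*)+\langle x,c^*\rangle\big).$$

The three parentheses are at least $f(c)$, $-f(x)$ and $-g(x)$, respectively. □

## 4 Application to parallel convex optimization

In this section, $\mathcal X_1,\dots,\mathcal X_m$ are UMD spaces, $C$ is a nonempty convex subset of a real vector space $\mathcal G$, and $L_i\colon\mathcal G\to\mathcal X_i$ is linear. We assume that

$$\boldsymbol D=\{(L_1y,\dots,L_my)\mid y\in C\}$$

is closed in $\boldsymbol{\mathcal X}=\mathcal X_1\times\dots\times\mathcal X_m$. The objective of (1.1) is denoted by $F$.

We apply (3.5) to $\boldsymbol f(\boldsymbol x)=\sum_if_i(x_i)$ and $g=\iota_{\boldsymbol D}$, with a sum of kernels $\Psi_i$. Then

$$\widetilde h(\boldsymbol c,\boldsymbol c^*)=\iota_{\boldsymbol D}(\boldsymbol c)+\sup_{\boldsymbol x\in\boldsymbol D}\langle\boldsymbol x,-\boldsymbol c^*\rangle$$

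does not depend on the functions $f_i$. When $C$ is a linear subspace, $\widetilde h$ is the indicator function of $\boldsymbol D\times\boldsymbol D^\perp$. The routine becomes

$$\begin{array}{l}
\text{Initialization}\\
\left\lfloor\ \boldsymbol t_0=\boldsymbol w_0\in\operatorname{Argmin}_{\boldsymbol w}\ \widetilde h(\boldsymbol w)+\sum_i\Psi_{i,+}^*(w_i)\right.\\
\text{For }n=0,1,\dots\\
\left\lfloor\begin{array}{l}
\text{For }i=1,\dots,m\\
\quad\left\lfloor\ v_{i,n}\in\operatorname{Argmin}_{v=(a,a^*)}\ 2f_i(a)+2f_i^*(a^*)+\Psi_{i,-}^*(t_{i,n}-2v)\right.\\
\boldsymbol w_{n+1}\in\operatorname{Argmin}_{\boldsymbol w}\ 2\widetilde h(\boldsymbol w)+\sum_i\Psi_{i,+}^*(t_{i,n}-2v_{i,n}+2w_i)\\
\boldsymbol t_{n+1}=\boldsymbol t_n+2(\boldsymbol w_{n+1}-\boldsymbol v_n).
\end{array}\right.
\end{array}\tag{4.1}$$

Each iteration is one *round*: the processors work simultaneously, each with its own function, and then exchange their results. The first component of $\overline{\boldsymbol w}_N$ lies in $\boldsymbol D$, so it equals $(L_i\overline y_N)_{1\le i\le m}$ for some $\overline y_N\in C$.

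**Theorem 4.1** *For every $i\in\{1,\dots,m\}$, let $p_i\in\,]1,+\infty[$ and $M_i,R_i>0$. Suppose that the following hold.*

(i) *$f_i\colon\mathcal X_i\to\mathbb R$ is convex and $M_i$-Lipschitz.*

(ii) *$\Psi_i$ is a kernel satisfying* (3.2) *with exponent $p_i$, rescaled by $(R_i,M_i)$ as in Remark 3.2*(i).

*Then, for every $N\ge1$ and every $y\in C$ such that $\|L_iy\|\le R_i$ for all $i$, Algorithm* (4.1) *satisfies*

$$F(\overline y_N)-F(y)\le\frac1{2N}\sum_{i=1}^m\beta_{p_i}(\mathcal X_i)M_iR_i.\tag{4.2}$$

*Proof.* Apply (3.11) with $x_i=L_iy$ and $u_i\in\partial f_i(L_i\overline y_N)$. Since $\|u_i\|\le M_i$, Remark 3.2(i) gives $\Psi_i(x_i,u_i)\le\beta_{p_i}(\mathcal X_i)M_iR_i$. □

For smooth functions, restarting the algorithm gives an accelerated rate.

**Proposition 4.2** *Suppose that each $f_i$ is convex with a $\mu_i$-Lipschitz gradient on $\mathcal X_i$, where $\mu_i>0$, and that $\|L_iy\|\le R_i$ for all $y\in C$. Set $\beta=\max_i\beta_2(\mathcal X_i)$ and $Q=\sum_i\mu_iR_i^2$. Then $N\ge1$ rounds suffice to compute $y\in C$ such that*

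$$F(y)-\min_CF\le\frac{384\,\beta^2Q}{N^2}.\tag{4.3}$$

*Proof.* The set $\boldsymbol D$ is weakly compact, so $\boldsymbol f$ has a minimizer $\widehat{\boldsymbol x}$ on it. For $\boldsymbol x\in\boldsymbol D$, optimality and smoothness give

$$\boldsymbol f(\boldsymbol x)-\boldsymbol f(\widehat{\boldsymbol x})\ge\boldsymbol f(\boldsymbol x)-\boldsymbol f(\widehat{\boldsymbol x})-\langle\boldsymbol x-\widehat{\boldsymbol x},\nabla\boldsymbol f(\widehat{\boldsymbol x})\rangle\ge\sum_i\frac{\|\nabla f_i(x_i)-\nabla f_i(\widehat x_i)\|^2}{2\mu_i}.\tag{4.4}$$

We construct points $\boldsymbol x^j\in\boldsymbol D$ and set $\Delta_j=\boldsymbol f(\boldsymbol x^j)-\boldsymbol f(\widehat{\boldsymbol x})$. Let $\boldsymbol x^0$ minimize $\langle\cdot,\nabla\boldsymbol f(0)\rangle$ over $\boldsymbol D$. This takes one round, and the descent lemma gives $\Delta_0\le Q/2$.

At stage $j\ge1$, one round is used to exchange $\boldsymbol u^j=\nabla\boldsymbol f(\boldsymbol x^{j-1})$. We then run $2^j$ iterations of (3.5) on $\boldsymbol f-\langle\cdot,\boldsymbol u^j\rangle$ and $\iota_{\boldsymbol D}+\langle\cdot,\boldsymbol u^j\rangle$. The kernels are obtained from Lemma 3.1 with $p=2$ and rescaled so that

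$$\Psi_i(x,u)\le\frac\beta2\Big(\omega\mu_i\|x\|^2+\frac{\|u\|^2}{\omega\mu_i}\Big),\qquad\omega=9\beta\,2^{-j}.$$

Let $\boldsymbol x^j$ be the output. By (4.4), $\sum_i\|\nabla f_i(x_i^j)-u_i^j\|^2/\mu_i\le4(\Delta_j+\Delta_{j-1})$. Hence (3.11) gives

$$\Delta_j\le\tfrac94\beta^2Q\,4^{-j}+\tfrac19(\Delta_j+\Delta_{j-1}),$$

so that $\Delta_j\le3\beta^2Q\,4^{-j}+\Delta_{j-1}/8$. By induction, $\Delta_j\le6\beta^2Q\,4^{-j}$.

Stages $0,\dots,j$ take at most $2^{j+2}$ rounds. If $N\ge4$, choose $j$ with $2^{j+2}\le N<2^{j+3}$. Otherwise take $j=0$. □

**Remark 4.3** Consider smooth convex minimization over the unit ball of $\ell_p^d$, with $2\le p\le+\infty$ and $N\le d$. Up to a logarithmic factor, a deterministic method using $N$ gradients of the objective cannot guarantee an error of smaller order than $N^{-1-2/p}$ [12]. By Proposition 4.2, local computation therefore saves a polynomial number of rounds when $2<p<+\infty$. This contrasts with the Euclidean case, where distributed accelerated gradient descent has the optimal order in the model of [1].

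## 5 Necessity of the UMD property and optimality of the constant

In this section, $m\ge2$ is a fixed even integer. Let $\mathcal Y$ be a finite dimensional normed space. Processor $i$ holds a 1-Lipschitz convex function $f_i\colon\mathcal Y\to\mathbb R$, and the problem is

$$\underset{y\in B_{\mathcal Y}}{\text{minimize}}\quad F(y)=\frac1m\sum_{i=1}^mf_i(y).\tag{5.1}$$

Let $N$ and $b$ be positive integers. An *$(N,b)$-protocol* has $N$ rounds, in each of which all the processors simultaneously broadcast $b$ bits. A message is an arbitrary function of the sender's $f_i$, of the messages of earlier rounds, and of a shared random seed. The output $\widehat y\in B_{\mathcal Y}$ is a function of the messages and the seed. We set

$$e(\mathcal Y;N,b)=\inf_{\text{protocols}}\ \sup_{f_1,\dots,f_m}\Big(\mathsf EF(\widehat y)-\min_{B_{\mathcal Y}}F\Big).\tag{5.2}$$

Some limit on $b$ is necessary. With a number of bits exponential in $\dim\mathcal Y$, a processor can transmit its whole function to any fixed accuracy.

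We first check that Algorithm (4.1) can be run in this model.

**Proposition 5.1** *Let $p\in\,]1,+\infty[$, $\delta\in\,]0,1]$ and $b\ge2\dim\mathcal Y\,\log_2(3/\delta)$. Then*

$$e(\mathcal Y;N,b)\le\frac{\beta_p(\mathcal Y)}{2N}+4\delta.$$

*Proof.* Take $L_i=\mathrm{Id}$, $C=B_{\mathcal Y}$ and $M_i=R_i=1$ in Theorem 4.1, and let $\Psi$ be the sum of the kernels. Set $\mathcal B=(B_{\mathcal Y}\times B_{\mathcal Y^*})^m$. We restrict all the minimizations in (4.1) to $\mathcal B$ and replace $\Psi_\pm^*$ by $\Theta_\pm=(\Psi_\pm+\iota_{\mathcal B})^*$. The local step remains separable.

Let $z=(\boldsymbol x,\boldsymbol u)\in\mathcal B$, and choose $\boldsymbol s\in\partial\boldsymbol f(\boldsymbol x)$ and $\boldsymbol c\in\operatorname{Argmin}_{\boldsymbol D}\langle\cdot,\boldsymbol u\rangle$. The points $v=(\boldsymbol x,\boldsymbol s)$ and $w=(\boldsymbol c,\boldsymbol u)$ belong to $\mathcal B$ and satisfy

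$$[v,z]-h(v)=q(z),\qquad-[w,z]-\widetilde h(w)=-q(z).$$

Hence $(h+\iota_{\mathcal B})^*(z)\ge q(z)$ and $(\widetilde h+\iota_{\mathcal B})^*(-z)\ge-q(z)$ on $\mathcal B$. These two conjugates are finite and continuous, so (2.3) applies. Therefore (3.7) and (3.8) hold for the modified steps, with $\Psi+\iota_{\mathcal B}$ in place of $\Psi$.

Each processor now rounds the two components of $v_{i,n}$ to $\delta$-nets of $B_{\mathcal Y}$ and $B_{\mathcal Y^*}$, and broadcasts the result. Each net has at most $(3/\delta)^{\dim\mathcal Y}$ points, so $b$ bits suffice. The rounded point $\boldsymbol v_n'$ replaces $\boldsymbol v_n$ in the last two lines of (4.1), which everyone can then execute with a fixed selection rule.

For $z\in\mathcal B$, we have $|[\boldsymbol v_n'-\boldsymbol v_n,z]|\le2m\delta$. Each round thus adds at most $4m\delta$ to the right-hand sides of (3.9). Returning from $\boldsymbol v_n'$ to $\boldsymbol v_n$ in (3.10) costs another $4m\delta$ per round. So (3.6) holds on $\mathcal B$ with an extra term $4m\delta$. We conclude as in Corollary 3.4 and Theorem 4.1, and divide by $m$. □

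The next result turns any martingale with a large transform into a hard optimization problem.

**Proposition 5.2** *Let $\mathcal X$ be finite dimensional and let $p\in[1,+\infty]$. Let $(y_k)_{0\le k\le K}$ and $(u_k)_{0\le k\le K}$ be martingales in $\mathcal X$ and $\mathcal X^*$ for the same filtration, and set $\gamma_k=\mathsf E\langle y_k,u_k\rangle$. Let $\delta\in\,]0,1]$, $n=N+2$ and $J=\lceil mbn^2/\delta^2\rceil$. Suppose that the following hold.*

(i) *$\|y_K\|_{L^p}\le1$, $\|u_K\|_{L^{p'}}\le1$, and $S=\sum_{k=1}^K(-1)^k(\gamma_k-\gamma_{k-1})>0$.*

(ii) *For all sample points $\omega$ and $\omega'$, the number $H$ bounds $|\langle y_K(\omega),u_K(\omega')\rangle|$, as well as $\|y_K(\omega)\|^p$ if $p<+\infty$ and $\|u_K(\omega)\|^{p'}$ if $p'<+\infty$.*

(iii) *$d\ge8H^2n\,\delta^{-2}\ln J$.*

*Then*

$$e(\ell_p^d(\mathcal X);N,b)\ge\frac{S}{2(N+K+1)}-6\delta.\tag{5.3}$$

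*Proof.* **Step 1: equalizing the oscillations.** Extend both martingales and their filtration to all integer times, keeping them constant before time 0 and after time $K$. Let $\tau$ be independent of them and uniform on $\{1-K,\dots,n-1\}$. For $0\le j\le n$, set

$$y_j'=y_{j-\tau},\qquad u_j'=(-1)^{n-\tau}u_{j-\tau},\qquad\gamma_j'=\mathsf E\langle y_j',u_j'\rangle.$$

Let $\mathcal F_j$ record $\tau$ and the original filtration at time $j-\tau$. Then $(y_j')$ and $(u_j')$ are martingales for $(\mathcal F_j)$. By convexity, $y_n'$ and $u_n'$ satisfy the norm bounds in (i) and the bounds in (ii).

Set $\nu=S/(N+K+1)$. For $1\le j\le n$, the variable $j-\tau$ takes each value $1,\dots,K$ with probability $1/(N+K+1)$. Hence $\gamma_j'-\gamma_{j-1}'=(-1)^{n-j}\nu$. With $\gamma=\gamma_n'$, this reads

$$\gamma_j'=\begin{cases}\gamma&\text{if }n-j\text{ is even}\\ \gamma-\nu&\text{if }n-j\text{ is odd.}\end{cases}\tag{5.4}$$

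Note that $\nu\le2$, since $|\gamma_j'|\le1$.

**Step 2: a tree of vectors.** Let $\mathcal Y=\ell_p^d(\mathcal X)$. We replace sums over the $d$ coordinates by averages, both in the norms of $\mathcal Y$ and $\mathcal Y^*=\ell_{p'}^d(\mathcal X^*)$ and in their pairing. This gives an isometric space.

To every word of length $j\le n$ over $\{1,\dots,J\}$, attach a random atom of $\mathcal F_j$. The atom of the empty word is drawn according to its probability. The atoms of the $J$ children of a word are drawn independently, from the law conditioned on the atom of that word. Repeat this construction independently for each of the $d$ coordinates.

For a *leaf* $\alpha\in\{1,\dots,J\}^n$, let $\boldsymbol y(\alpha)\in\mathcal Y$ and $\boldsymbol u(\alpha)\in\mathcal Y^*$ list the values of $y_n'$ and $u_n'$ on the $d$ atoms attached to $\alpha$. Let $|\alpha\wedge\alpha'|$ be the length of the longest common prefix of two leaves. Conditioning on the atom of this prefix gives

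$$\mathsf E\langle\boldsymbol y(\alpha),\boldsymbol u(\alpha')\rangle=\gamma'_{|\alpha\wedge\alpha'|}.$$

We claim that some realization satisfies, for all leaves $\alpha$ and $\alpha'$,

$$\|\boldsymbol y(\alpha)\|\le1+\delta,\qquad\|\boldsymbol u(\alpha)\|\le1+\delta,\qquad\big|\langle\boldsymbol y(\alpha),\boldsymbol u(\alpha')\rangle-\gamma'_{|\alpha\wedge\alpha'|}\big|\le\delta.\tag{5.5}$$

A norm bound with an infinite exponent is automatic. By Hoeffding's inequality, each other condition fails with probability at most $2\exp(-d\delta^2/(2H^2))\le2J^{-4n}$. There are at most $3J^{2n}$ conditions, which proves the claim. We fix such a realization.

**Step 3: the functions.** Two players, Alice and Bob, each control $m/2$ processors. An index $j\in\{1,\dots,n\}$ belongs to Alice if $n-j$ is even, and to Bob otherwise. For every word of length $j-1$, the owner of $j$ receives a *pointer* in $\{1,\dots,J\}$. All the pointers are independent and uniform. Following them from the empty word leads to a leaf $\alpha^\star$.

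Let $P_A$ be the set of leaves $\alpha$ such that, for every index $j$ of Alice, $\alpha_j$ is her pointer at $(\alpha_1,\dots,\alpha_{j-1})$. Define $P_B$ in the same way for Bob. Let $\overline{\boldsymbol u}(\alpha)$ be the mean of $\boldsymbol u$ over the $J$ leaves sharing the first $n-1$ letters of $\alpha$. The processors of Alice and Bob hold, respectively,

$$f_A(y)=\max_{\alpha\in P_A}\frac{-\langle y,\boldsymbol u(\alpha)\rangle}{1+\delta}\qquad\text{and}\qquad f_B(y)=\max_{\alpha\in P_B}\frac{\langle y,\overline{\boldsymbol u}(\alpha)\rangle}{1+\delta}.\tag{5.6}$$

Both functions are convex and 1-Lipschitz, each depends only on its owner's pointers, and $2F=f_A+f_B$.

Set $y^\star=\boldsymbol y(\alpha^\star)$. A leaf $\alpha\in P_A$ either equals $\alpha^\star$ or first differs from it at an index of Bob. In both cases $n-|\alpha\wedge\alpha^\star|$ is even, so $\langle y^\star,\boldsymbol u(\alpha)\rangle\ge\gamma-\delta$.

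Similarly, $n-|\alpha\wedge\alpha^\star|$ is odd for every $\alpha\in P_B\setminus\{\alpha^\star\}$. The set $P_B$ is stable under changes of the last letter, and at most one of the $J$ leaves in an average is $\alpha^\star$. Therefore

$$(\forall\alpha\in P_B)\qquad\langle y^\star,\overline{\boldsymbol u}(\alpha)\rangle\le\gamma-\nu+\frac\nu J+\delta\le\gamma-\nu+2\delta.$$

Evaluating at $y^\star/(1+\delta)\in B_{\mathcal Y}$ and using $\nu\le2$, we obtain

$$2\min_{B_{\mathcal Y}}F\le-\frac{\nu-3\delta}{(1+\delta)^2}\le-\nu+7\delta.\tag{5.7}$$

**Step 4: the output of a protocol.** Fix an $(N,b)$-protocol and a value of its seed. We rearrange its transcript into $N+1=n-1$ alternating messages of at most $mb$ bits. The $k$-th message is sent by the player who does not own the index $k$. It consists of that player's broadcasts in rounds $k-1$ and $k$, when these rounds exist. It can be computed at that time, because the other player has already sent everything up to round $k-1$.

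Since $\alpha^\star\in P_A\cap P_B$, the output satisfies

$$2F(\widehat y)\ge\frac{\langle\widehat y,\overline{\boldsymbol u}(\alpha^\star)-\boldsymbol u(\alpha^\star)\rangle}{1+\delta}.$$

The right-hand side lies in $[-2,2]$. Its mean would be zero if $\alpha_n^\star$ were uniform and independent of the messages and of $(\alpha_1^\star,\dots,\alpha_{n-1}^\star)$. By Lemma A.1, the joint law of these variables is within total variation distance $n\sqrt{mb/J}\le\delta$ of such a law. Hence $2\,\mathsf EF(\widehat y)\ge-4\delta$.

With (5.7), this shows that the mean error is at least $\nu/2-6\delta$. After averaging over the seed, the same bound holds for at least one choice of the pointers. □

We can now state the main result.

**Theorem 5.3** *Let $m$ be even, let $\mathcal X$ be finite dimensional, and let $p\in\,]1,+\infty[$. Suppose that $b_d/d\to+\infty$ and $(\ln b_d)/d\to0$. Then*

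$$\lim_{N\to\infty}2N\liminf_{d\to\infty}e(\ell_p^d(\mathcal X);N,b_d)=\lim_{N\to\infty}2N\limsup_{d\to\infty}e(\ell_p^d(\mathcal X);N,b_d)=\beta_p(\mathcal X).\tag{5.8}$$

*For the spaces $\ell_p^d$, this limit is $\max\{p-1,1/(p-1)\}$.*

*Proof.* Since $\beta_p(\ell_p^d(\mathcal X))=\beta_p(\mathcal X)$, Proposition 5.1 shows that the upper limit in $d$ is at most $\beta_p(\mathcal X)/(2N)$.

Let $0<\beta'<\beta_p(\mathcal X)$. There is a martingale with $\|y_K\|_{L^p}=1$ which has a transform of $L^p$ norm larger than $\beta'$. After inserting null differences, we may assume that $\epsilon_k=(-1)^k$. Let $u_K$ be a norming functional of this transform, of norm one in $L^{p'}(\mathcal X^*)$ and measurable at time $K$. Let $(u_k)$ be the martingale of its conditional expectations. Since $\mathsf E\langle y_k-y_{k-1},u_K\rangle=\gamma_k-\gamma_{k-1}$, assumption (i) of Proposition 5.2 holds with $S>\beta'$.

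For fixed $N$ and $\delta$, assumption (iii) holds for large $d$. Letting $\delta\to0$, we get

$$\liminf_{d\to\infty}e(\ell_p^d(\mathcal X);N,b_d)\ge\frac{\beta'}{2(N+K+1)}\tag{5.9}$$

for every $N$ and every sequence such that $(\ln b_d)/d\to0$. The number $K$ depends neither on $N$ nor on this sequence. It remains to let $N\to\infty$ and then $\beta'\to\beta_p(\mathcal X)$. □

**Corollary 5.4** *Let $m$ be even, let $\mathcal X$ be a Banach space, and let $p\in\,]1,+\infty[$. The following are equivalent.*

(i) *$\mathcal X$ is UMD.*

(ii) *There exists $\kappa>0$ such that $e(\mathcal Y;N,b)\le\kappa/N$ for every finite dimensional subspace $\mathcal Y$ of $\ell_p(\mathcal X)$, every $N\ge1$, and every $b\ge\kappa(N\dim\mathcal Y)^\kappa$.*

*Proof.* If (i) holds, then $\beta_p(\mathcal Y)\le\beta_p(\mathcal X)$, and Proposition 5.1 with $\delta=1/N$ gives (ii).

Suppose that (ii) holds, and let $\mathcal X_0\subset\mathcal X$ be finite dimensional. For each $N$, apply (5.9) to $\mathcal X_0$ with $b_d=\lceil\kappa(Nd\dim\mathcal X_0)^\kappa\rceil$. Letting $N\to\infty$ gives $\beta_p(\mathcal X_0)\le2\kappa$. Every martingale in (2.1) takes its values in such a subspace, so $\beta_p(\mathcal X)\le2\kappa$. □

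At the endpoints $p=1$ and $p=+\infty$, the UMD property fails. The price is a logarithm of the dimension.

**Corollary 5.5** *Let $m$ be even. Let $\mathcal Y$ be $\ell_1^d$, $\ell_\infty^d$, or the space of $d\times d$ matrices with the nuclear or the spectral norm. Suppose that $d$ is large enough (depending on $m$), $N\le d^{1/8}$, and $d^3\le b\le\exp(d^{1/4})$. Then, for absolute constants $\kappa_1,\kappa_2>0$,*

$$\kappa_1\min\Big\{1,\frac{\ln d}N\Big\}\le e(\mathcal Y;N,b)\le\kappa_2\min\Big\{1,\frac{\ln d}N\Big\}.$$

*Proof.* For the nuclear norm, $\beta_2(\mathcal Y)=O(\ln d)$ [23]. The same bound follows for the other three spaces by duality and by restriction to diagonal matrices. The upper estimate results from Proposition 5.1 with $\delta=1/N$, and from the fact that the output 0 has error at most 1.

For the lower estimate, toss $K=\lfloor\frac18\log_2d\rfloor$ fair coins. If the first $k$ tosses are heads, set $y_k=(-1)^k/3$ and $u_k=2^k$. If the first tail occurs at toss $j\le k$, set $y_k=(-1)^{j-1}$ and $u_k=0$. These are real martingales with $\|y_K\|_{L^\infty}\le1$, $\|u_K\|_{L^1}=1$ and $\gamma_k=(-1)^k/3$. Thus $S=2K/3$, and we may take $H=2^K\le d^{1/8}$.

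Let $\delta=1/(100N)$. The right-hand side of assumption (iii) in Proposition 5.2 is $O(d^{7/8})$, so this assumption holds for large $d$. Therefore

$$e(\ell_\infty^d;N,b)\ge\frac{K}{3(N+K+1)}-\frac6{100N}\ge\frac1{20}\min\Big\{1,\frac KN\Big\}.$$

Exchanging the two martingales gives the same bound for $\ell_1^d$. For matrices, compose the functions with the projection onto the diagonal, which has norm one. □

## 6 Connections with other splitting algorithms

Let $\mathcal X$ be a Hilbert space and let $\Psi(x,u)=(\|x\|^2+\|u\|^2)/2$. Then $\Psi_\pm(x,u)=\|x\pm u\|^2/2$. The conjugate $\Psi_\pm^*$ is finite only at the points $(s,\pm s)$, where it equals $\|s\|^2/2$. Hence $t_n=(s_n,s_n)$ in (3.5).

The first minimization is then over the pairs $v=(a,a^*)$ with $a+a^*=s_n$, and its objective is $2(h-q)(v)+\|s_n\|^2/2$. Its solution is $a=J_As_n$, where $J_A=(\mathrm{Id}+A)^{-1}$. The second minimization is similar, and we obtain

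$$s_{n+1}=s_n+2\big(J_B(2J_As_n-s_n)-J_As_n\big).$$

This is the Peaceman-Rachford iteration [17]. In a weighted product of Hilbert spaces, with $C$ a linear subspace, Algorithm (4.1) thus reduces to Algorithm (5.5) of [22] without inertia and with the limiting relaxation $\lambda_n\equiv2$. Theorem 5.3 with $p=2$ shows that neither inertia nor any other use of memory can improve its asymptotic worst-case constant for Problem (5.1), in the model of Section 5.

Several ingredients come from earlier work. The use of Fenchel duality in (3.7) follows the proof of Rockafellar's surjectivity theorem by Simons and Zălinescu [27]. Functions whose convexity dominates a bilinear form are classical in harmonic analysis [20], and their relation to Burkholder's function is studied in [2].

In optimization, the closest idea is Sherman's area convexity [26], developed further in [14]. There, a regularizer coupling the primal and dual variables gives the rate $1/N$, up to logarithmic factors, for bilinear games between a box and a simplex or a spectraplex. In online learning, martingale type characterizes the rates of mirror descent [28], and the UMD property is tied to data-dependent regret bounds [11]. Corollary 5.4 is a counterpart of these results for parallel splitting.

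The converse in Corollary 5.4 uses subspaces of $\ell_p(\mathcal X)$. We do not know whether the rate $O(1/N)$ on the subspaces of $\mathcal X$ alone implies the UMD property.

## Appendix

The following lemma is a form of round elimination [19, 24] for pointer jumping on a tree [6]. We use the random pointers and the leaf $\alpha^\star$ from Step 3 of the proof of Proposition 5.2.

**Lemma A.1** *Suppose that Alice and Bob deterministically exchange $n-1$ messages, each of a prescribed length of at most $\ell$ bits, and that the $k$-th message is sent by the player who does not own the index $k$. Let $W_k$ consist of the first $k$ messages and of $(\alpha_1^\star,\dots,\alpha_k^\star)$. Then the law of $(W_{n-1},\alpha_n^\star)$ is within total variation distance $(n-1)\sqrt{\ell/J}$ of a law under which the second variable is uniform and independent of the first.*

*Proof.* Let $T_k$ be the family of pointers in the subtree rooted at $(\alpha_1^\star,\dots,\alpha_k^\star)$, indexed relative to this root. Call a law for $(W_k,T_k)$ *ideal* if it makes $T_k$ uniform and independent of $W_k$. We show by induction that the true law is within distance $k\sqrt{\ell/J}$ of an ideal one. This is clear for $k=0$, and the case $k=n-1$ is the claim.

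Let $k\le n-2$. Write $T_k=(\alpha_{k+1}^\star,T^1,\dots,T^J)$, where $T^j$ collects the pointers in the subtree of the $j$-th child. Let $\sigma$ be message $k+1$. Then

$$W_{k+1}=(W_k,\sigma,\alpha_{k+1}^\star),\qquad T_{k+1}=T^{\alpha_{k+1}^\star}.$$

Fixing $W_k$ imposes separate conditions on the inputs of the two players, so these inputs are independent given $W_k$. The conditional law of $\sigma$ given $(W_k,T_k)$ therefore depends only on $W_k$ and on the speaker's part of $T_k$. That part does not contain $\alpha_{k+1}^\star$. So $\sigma$ is generated by a transition probability depending only on $(W_k,T^1,\dots,T^J)$, which we extend arbitrarily to values of probability zero.

Apply this transition to the ideal law given by the induction hypothesis. This does not increase the distance to the true law. Under the resulting law, $\alpha_{k+1}^\star$ is uniform and independent of $(W_k,\sigma,T^1,\dots,T^J)$. Moreover, $T^1,\dots,T^J$ and $W_k$ are mutually independent, and $T_{k+1}$ is uniform. Denoting mutual information by $I$, we get

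$$I(T_{k+1};W_{k+1})=\frac1J\sum_{j=1}^JI(T^j;W_k,\sigma)\le\frac1J\,I(T^1,\dots,T^J;\sigma\mid W_k)\le\frac{\ell\ln2}J.$$

By Pinsker's inequality, this law for $(W_{k+1},T_{k+1})$ is within distance $\sqrt{\ell/J}$ of the product of its marginals, which is ideal. The triangle inequality completes the induction. □
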